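# Sharp limits on the feedback strength needed to stabilize asynchrony in a population of globally coupled phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global feedback can suppress unwanted synchronization, and in applications it should be as weak as possible. For the Sakaguchi–Kuramoto model with Lorentzian frequencies, Ozawa and Kori found the weakest static linear feedback that locally stabilizes the asynchronous state. We determine how far this benchmark can be lowered in the Ott–Antonsen equation of their model. Let $\Lambda>0$ and $\Omega>0$ be the growth rate and frequency of the unstable mode. As $\Lambda/\Omega\to\infty$, the benchmark grows as $2\Lambda^2/\Omega$. We prove that the least strength is of order $\Lambda(\Lambda/\Omega)^{1/(n+1)}$ for stable linear filters of fixed order $n$. It is asymptotic to $(4/\pi)\Lambda\ln(\Lambda/\Omega)$ for arbitrary stable time-invariant linear filters, delays included, and to $2\Lambda$ for nonlinear feedback. As $\Lambda/\Omega\to0$, filters gain nothing at leading order, whereas nonlinear feedback lowers $4\Lambda$ to $\pi\Lambda$. The nonlinear thresholds are obtained exactly for all $\Lambda,\Omega>0$. For coupling without phase lag, the logarithmic law and its constant also hold for Gaussian frequencies. For oscillation death, under a sign condition on the collective frequency, static linear feedback cannot be improved.

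## I. Introduction

Populations of interacting oscillators often develop a common rhythm, and many biological and engineered systems depend on it [1,2]. The rhythm can also be harmful. Excessive neuronal synchrony accompanies Parkinson's disease [3], and the wish to remove it by mild stimulation has motivated much of the theory of synchronization control.

Many forms of global feedback have been designed for this purpose. They include delayed linear feedback [4], nonlinear delayed feedback [5], filters [6], and timed pulses [7]. Stimulus waveforms have been optimized [8,9], and sufficient gains have recently been derived for event-triggered feedback [10].

Ozawa and Kori [11] obtained the phase diagram of a solvable model under static linear feedback. They found the least strength that stabilizes the asynchronous state and estimated the least strength that produces oscillation death. They offered these values as a benchmark for more elaborate schemes.

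An optimum within one family does not tell us what other families can achieve. That requires lower bounds valid for every delay, filter, or nonlinearity, together with laws that attain them. To our knowledge, neither has been available for this model.

The linear part of the question is a minimum-norm version of stabilization by a stable controller [12]. Hara *et al.* [13] solved such problems for classes of scalar plants in which the small-gain lower bound is attained. Smith and Sondergeld [14] showed that a near cancellation of an unstable pole and zero can force controllers of high order. In the present model, the small-gain bound turns out to miss the answer by an unbounded factor.

In this paper we obtain matching lower bounds and constructions for the model of Ref. [11]. The analysis gives

1. the dependence of the least strength on the order of a linear filter, and its sharp asymptotics over all filters;
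2. the exact least strength for nonlinear feedback, with and without memory; and
3. the exact least strength for oscillation death, under a sign condition stated in Sec. IV.

We then show that, without phase lag, the logarithmic law for filters extends to other smooth frequency distributions.

## II. Model

We consider the Sakaguchi–Kuramoto model [15] with a common real input $u(t)$,

$$
\dot\theta_j=\omega_j+KR\sin(\Theta-\theta_j+\beta)+u(t)\sin\theta_j,
\qquad
r=Re^{i\Theta}=\frac1N\sum_{j=1}^N e^{i\theta_j}. \tag{1}
$$

Here $|\beta|<\pi/2$. Except in Sec. V, the frequencies are Lorentzian with center $1$ and half-width $\gamma>0$. For $N\to\infty$, the Ott–Antonsen manifold [16] is invariant under every input, and on it

$$
\dot r=\sigma r-\frac K2e^{-i\beta}|r|^2r-\frac u2(1-r^2),\qquad |r|\le1, \tag{2}
$$

where

$$
\sigma=\Lambda+i\Omega,\qquad \Lambda=\frac K2\cos\beta-\gamma,\qquad \Omega=1+\frac K2\sin\beta .
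$$

We assume $\Lambda>0$, so that the asynchronous state $r=0$ is unstable without input. As in Ref. [11], we also assume $\Omega>0$. Sections III and IV concern Eq. (2).

The feedback of Ref. [11] is

$$
u=ER\cos(\Theta-\delta). \tag{3}
$$

It was shown there that the infimum of the strengths $E$ for which some $\delta$ stabilizes $r=0$ is

$$
E_0=\begin{cases}4\Lambda,&\Lambda\le\Omega,\\[2pt] 2(\Lambda^2+\Omega^2)/\Omega,&\Lambda\ge\Omega.\end{cases} \tag{4}
$$

## III. Least strength for stabilizing the asynchronous state

### A. Classification of feedback laws

We enlarge the family (3) in three ways. Each definition of strength reduces to $E$ for Eq. (3).

*Linear filters.* Let

$$
u(t)=\operatorname{Re}\int_{[0,\infty)}r(t-\tau)\,d\mu(\tau),\qquad m(p)=\int_{[0,\infty)} e^{-p\tau}d\mu(\tau),
$$

where $\mu$ is a finite complex measure. This covers multiple delays, distributed delays, and stable filters of any order. The strength is

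$$
\|m\|=\sup_{\omega\in\mathbb R}|m(i\omega)|=\sup_{\operatorname{Re}p\ge0}|m(p)|,
$$

the largest amplitude of $u$ produced by a uniformly rotating mean field of unit amplitude. It does not exceed the total variation of $\mu$, so our lower bounds also apply to that quantity.

Write $m=C_1-iC_2$, where $C_1$ and $C_2$ are analytic and real on the real axis. Then $\|C_j\|\le\|m\|$. Linearizing Eq. (2) gives the characteristic function

$$
D(p)=(p-\Lambda)^2+\Omega^2+\tfrac12\left[(p-\Lambda)C_1(p)+\Omega C_2(p)\right]. \tag{5}
$$

The filter is *stabilizing* if $D$ has no zero with $\operatorname{Re}p\ge0$. It has *order at most $n$* if $C_1$ and $C_2$ are rational with a common denominator of degree at most $n$. We denote by $E_{\rm lin}$ the infimum of $\|m\|$ over all stabilizing filters, and by $E_n$ the infimum over those of order at most $n$. For $n=0$ this is Eq. (4).

*Instantaneous bound.* Any causal law is allowed, provided that $|u(t)|\le ER(t)$. We denote by $E_{\rm inst}$ the infimum of $E$ for which some such law makes $r=0$ locally asymptotically stable.

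*Arbitrary memory.* We require only $|u(t)|\le E\sup_{t'\le t}R(t')$, and denote the corresponding infimum by $E_{\rm mem}$. Clearly $E_{\rm mem}\le E_{\rm inst}\le E_0$.

Table I lists the leading behavior proved below.

| Feedback | $\Lambda/\Omega\to0$ | $\Lambda/\Omega\to\infty$ |
|---|---|---|
| Static linear, $E_0$ [11] | $4\Lambda$ | $2\Lambda^2/\Omega$ |
| Filter of fixed order, $E_n$ | $4\Lambda$ | of order $\Lambda(\Lambda/\Omega)^{1/(n+1)}$ |
| Any filter, $E_{\rm lin}$ | $4\Lambda$ | $(4/\pi)\Lambda\ln(\Lambda/\Omega)$ |
| Nonlinear, $E_{\rm inst}$ and $E_{\rm mem}$ | $\pi\Lambda$ | $2\Lambda$ |

*Table I. Least strength for local stabilization of $r=0$ in Eq. (2).*

### B. Linear feedback with delays and filters

**Result 1.** *For all $\Lambda,\Omega>0$ and $n\ge0$,*

$$
\frac{4\Lambda|\sigma|}{|\sigma|+\Lambda}\le E_{\rm lin}\le E_n\le E_0. \tag{6}
$$

*If $\Lambda\ge\Omega$, then*

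$$
\left(\frac{\Lambda}{2\Omega}\right)^{\frac1{n+1}}-2\le\frac{E_n}{\Lambda}\le(4n+26)\left(\frac\Lambda\Omega\right)^{\frac1{n+1}}. \tag{7}
$$

*As $L=\ln(\Lambda/\Omega)\to\infty$,*

$$
\frac{E_{\rm lin}}\Lambda=\frac4\pi L+O(L^{1/3}\ln L), \tag{8}
$$

*with an absolute implied constant.*

The first inequality in Eq. (6) is a small-gain bound. With $\tilde m=C_1+iC_2$, which has the same norm as $m$, we have

$$
\frac{D(p)}{(p-\sigma)(p-\bar\sigma)}=1+\frac14\left[\frac{m(p)}{p-\sigma}+\frac{\tilde m(p)}{p-\bar\sigma}\right].
$$

On the imaginary axis, both denominators have modulus at least $\Lambda$, and one has modulus at least $|\sigma|$. If $\|m\|(1/\Lambda+1/|\sigma|)<4$, Rouché's theorem gives two zeros of $D$ in the right half-plane. The other inequalities in Eq. (6) follow from the definitions.

The lower bounds in Eqs. (7) and (8) are proved in Appendix A, and the filters are constructed in Appendix B. The mechanism is as follows. Near $r=0$ the input acts on $\operatorname{Re}r$ and reaches $\operatorname{Im}r$ only through the rotation $\Omega$. Accordingly, $D(\Lambda)=\Omega^2+\Omega C_2(\Lambda)/2$ is small when the rotation is slow. A bounded analytic function without zeros that is small at one point must be small on a large region. The filter therefore has to cancel the natural dynamics throughout that region, and Eq. (8) is the cost of doing so.

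### C. Nonlinear feedback

Let $\vartheta=\arg\sigma\in(0,\pi/2)$. For $0\le a<|\sigma|$, define

$$
\Delta(a)=\int_{-\vartheta}^{\pi-\vartheta}\frac{\Lambda-a\cos\Theta}{\Omega+a\sin\Theta}\,d\Theta. \tag{9}
$$

**Result 2.** *If $\Lambda<\Omega$, then $\Delta$ has exactly one zero $a_*\in(0,|\sigma|)$. The threshold is*

$$
E_{\rm inst}=\begin{cases}2a_*,&\Lambda<\Omega,\\[2pt] 2\sqrt{\Lambda^2+\Omega^2},&\Lambda\ge\Omega.\end{cases} \tag{10}
$$

*For $E<E_{\rm inst}$, there is $R_0>0$ such that $\limsup_{t\to\infty}R\ge R_0$ for every $r(0)\neq0$ and every measurable input with $|u|\le ER$. The infimum is approached by the memoryless laws*

$$
u=ER\tanh\left[\kappa\sin(\Theta+\vartheta)\right] \tag{11}
$$

*with large $\kappa$, which give local exponential stability.*

The proof is in Appendix C. As $\Lambda/\Omega\to0$, we have $(\Omega/\Lambda)\Delta(c\Lambda)\to\pi-2c$ for each fixed $c\geq0$. Since $\Delta$ is decreasing, $E_{\rm inst}\sim\pi\Lambda$.

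For $\Lambda\ge\Omega$, the improvement over Eq. (4) is exactly the factor $|\sigma|/\Omega$. For example, $\Lambda=5$ and $\Omega=1$ give $E_0=52$ and $E_{\rm inst}=2\sqrt{26}\approx10.2$.

Ozawa and Kori observed that terms of higher order in $R$ leave the linear stability of $r=0$ unchanged. The law (11) escapes this restriction because its nonlinearity lies in the phase. It is Lipschitz continuous in $r$ but not differentiable at the origin.

### D. Feedback with arbitrary memory

A controller with memory can keep applying a large input after $R$ has fallen. The next result gives the exact limit of this advantage.

**Result 3.** *For all $\Lambda,\Omega>0$,*

$$
E_{\rm mem}=\frac2I,\qquad I=\max_\psi\int_0^\infty e^{-\Lambda\tau}\left|\cos(\Omega\tau+\psi)\right|d\tau. \tag{12}
$$

*In particular, $2\Lambda<E_{\rm mem}\le\pi\Lambda\le(\pi/4)E_0$.*

The argument uses the classical description of the states that a bounded input can steer to zero [17]. Suppose that $r=0$ is stable under a law of strength $E$. Start from a small nonzero constant history, so that $M=\sup_tR(t)$ is positive and arbitrarily small. Then $|u|\le EM$ and $\dot r=\sigma r-u/2+O(M^3)$. Since $r$ is bounded and $\Lambda>0$,

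$$
r(t)=\frac12\int_0^\infty e^{-\sigma\tau}u(t+\tau)\,d\tau+O(M^3).
$$

Multiply by $e^{-i\Theta(t)}$, take real parts, and take the supremum over $t$. This gives $M\le EIM/2+O(M^3)$, and hence $E\ge2/I$.

Conversely, let $E>2/I$, let $\psi$ attain the maximum in Eq. (12), and set $b(\tau)=\operatorname{sgn}\cos(\Omega\tau+\psi)$. For large $T$, the number $z=\int_0^Te^{-\sigma\tau}b(\tau)\,d\tau$ satisfies

$$
|z|\ge\operatorname{Re}(e^{-i\psi}z)>2/E .
$$

Keep $u=0$ until a time $t_0$ at which $\Theta=\arg z$. Then apply $u(t_0+\tau)=2R(t_0)b(\tau)/|z|$ for $0\le\tau\le T$, and repeat. This law has strength less than $E$.

The input takes the linearized equation exactly to zero, so $R(t_0+T)=O(R(t_0)^3)$. For small $R$, each cycle lasts at most $T+4\pi/\Omega$, and $R$ grows by at most a fixed factor within it. Thus $r=0$ is asymptotically stable, which proves Eq. (12).

The integral in Eq. (12) is less than $1/\Lambda$, and its mean over $\psi$ is $2/(\pi\Lambda)$. Together with $E_0\ge4\Lambda$, this gives the stated inequalities. Rescaling $\tau$ by $\Lambda$ shows that $\Lambda I\to2/\pi$ as $\Lambda/\Omega\to0$ and $\Lambda I\to1$ as $\Lambda/\Omega\to\infty$. In both limits, therefore, memory gives no advantage over Eq. (11) at leading order.

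## IV. Global desynchronization and oscillation death

In this section we assume

$$
\Omega'=1+K\sin\beta\ge0. \tag{13}
$$

This says that the free mean field rotates forward at every amplitude $R<1$. It holds, for example, whenever $\beta\ge0$.

Put $u=2vR$, $s=R^2$, and $\ell=\ln[R/(1-R^2)]$. Let a prime on a variable denote $(1+s)^{-1}d/dt$. For $0<R<1$, Eq. (2) becomes

$$
\ell'=\lambda(s)-v\cos\Theta,\qquad \Theta'=\nu(s)+v\sin\Theta, \tag{14}
$$

where

$$
\lambda(s)=\frac K2\cos\beta-\frac\gamma{1-s},\qquad \nu(s)=\frac K2\sin\beta+\frac1{1+s}>0.
$$

We write $\lambda+i\nu=\rho e^{i\chi}$ with $0<\chi<\pi$, so that $\rho(0)=|\sigma|$. Let $s_0\in(0,1)$ be the zero of $\lambda$, which corresponds to the free synchronous state. Both $\lambda$ and $\nu$ decrease, so $\rho$ decreases on $[0,s_0]$. Subscripts $s$ and $\ell$ denote derivatives.

Under the feedback (3), the asynchronous and oscillation-death states can be bistable [11]. For $\Lambda\ge\Omega$, this can be avoided with no increase over the local threshold (10).

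**Result 4.** *Assume Eq. (13) and $E>2|\sigma|$. There is a switched feedback with $|u|\le ER$ under which $r=0$ is stable and attracts every solution of Eq. (2). Hence, for $\Lambda\ge\Omega$, the global and local thresholds coincide.*

The construction is in Appendix D.

For oscillation death, the optimum of the family (3) was computed numerically in Ref. [11] and approximated by $\Omega'$. Equation (14) gives it exactly and shows that no other law does better.

**Result 5.** *Assume Eq. (13), and let*

$$
E_{\rm death}=\min_{0\le s<1}\sqrt{\left(K\cos\beta-\frac{2\gamma}{1-s}\right)^2+\left(K\sin\beta+\frac2{1+s}\right)^2}. \tag{15}
$$

*Every constant solution $r\ne0$ of Eq. (2) requires $|u|\ge E_{\rm death}R$, however the input is generated. For every $E>E_{\rm death}$, the feedback (3) with a suitable $\delta$ has a linearly stable fixed point $r\neq0$.*

To prove this, note that $\dot R=-\gamma$ at $R=1$, so a constant solution has $s<1$. Equation (14) then forces $|v|=\rho(s)$. Since $E_{\rm death}=2\min\rho$, the first assertion follows.

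On $[s_0,1)$, both $|\lambda|$ and $\nu$ are nonnegative and strictly convex, so $\rho^2$ is strictly convex. Moreover, $\rho_s(s_0)<0$ and $\rho\to\infty$ as $s\to1$. For $E>E_{\rm death}$, we can therefore choose $s>s_0$ with $2\rho(s)=E$ and $\rho_s(s)>0$.

With $\delta=-\chi(s)$, the point $(s,\Theta=\delta)$ is fixed. Its Jacobian in the variables $(\ell,\Theta)$ is

$$
\begin{pmatrix}\lambda_\ell&-\nu\\ \nu_\ell&\lambda\end{pmatrix}.
$$

The trace is $\lambda_\ell+\lambda<0$ and the determinant is $\rho\rho_\ell>0$, which proves stability.

## V. Robustness of the logarithmic law to the frequency distribution

The logarithmic law does not depend on the Ott–Antonsen reduction. Let $\beta=0$, and let the frequencies have a continuous, everywhere positive density $g$. Put $\varphi(t)=\int e^{i\omega t}g(\omega)\,d\omega$, and assume

$$
\varphi\in C^2[0,\infty),\qquad \varphi,\dot\varphi,\ddot\varphi\in L^1(0,\infty),\qquad \operatorname{Im}\dot\varphi(0^+)=1. \tag{16}
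$$

The last condition normalizes the central frequency. Gaussians, Lorentzians, and their finite mixtures qualify when the weighted mean of their centers is $1$.

We linearize about the uniform phase distribution in the usual way [18]. The first harmonic $z(\omega,t)$ obeys

$$
\partial_tz=i\omega z+\tfrac12(Kr-u),\qquad r=\int z\,g\,d\omega .
$$

Let $\hat\varphi$ be the Laplace transform of $\varphi$. Write $1/\hat\varphi-K/2=A_1-iA_2$, with $A_1$ and $A_2$ real on the real axis. The characteristic function is

$$
D=A_1^2+A_2^2+\tfrac12(A_1C_1+A_2C_2), \tag{17}
$$

which reduces to Eq. (5) in the Lorentzian case. We define $E_{\rm lin}$ as before, by requiring that $D$ have no zero with $\operatorname{Re}p\ge0$.

**Result 6.** *For $\beta=0$ and every fixed positive continuous density satisfying Eq. (16),*

$$
E_{\rm lin}=\left(\frac2\pi+o(1)\right)K\ln K\qquad(K\to\infty). \tag{18}
$$

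The proof is in Appendix E.

## VI. Conclusion and discussion

We have determined how much the optimal feedback of Ozawa and Kori can be improved. For $\beta=0$, fixed $\gamma$, and large $K$, the strength needed to stabilize asynchrony is asymptotically $K^2/2$ for their feedback, $(2/\pi)K\ln K$ for the best linear filter, and $K$ for the best nonlinear feedback. Near the onset of synchronization, the largest possible improvement is a factor $4/\pi$, and no linear filter achieves any of it at leading order. For oscillation death, their feedback is optimal under condition (13).

Two quantities remain undetermined. We have only bounds on $E_{\rm lin}$ at intermediate values of $\Lambda/\Omega$. For $\Lambda<\Omega$ and under condition (13), we know only that the global threshold for inputs with $|u|\le ER$ lies between $2a_*$ and $2|\sigma|$.

The results also have limits of scope. The lower bounds pass to the infinite population because the Ott–Antonsen manifold is invariant, but the nonlinear constructions are proved only on that manifold. Noise, finite $N$, and uncertain parameters are not treated. Finally, $\Lambda\gg\Omega$ lies outside the weak-coupling regime in which phase reduction is justified. The results in that limit are statements about the phase model itself.

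## Appendix A: Lower bounds for linear filters

In Appendices A and B we measure $p$ and $m$ in units of $\Lambda$, and put $\epsilon=\Omega/\Lambda=e^{-L}\le1$. Then

$$
D=(p-1)^2+\tfrac12(p-1)C_1+\epsilon^2+\tfrac12\epsilon C_2. \tag{A1}
$$

### 1. Filters of order at most $n$

Let a stabilizing filter have strength $E$, and put $P=E+2$. Equation (A1) gives

$$
|D(1)|\le\frac{\epsilon P}2,\qquad D(P)\ge(E+1)^2-\frac E2(E+2)\ge\frac{P^2}4.
$$

The function $D$ is rational with at most $n+2$ zeros. All of its zeros and finite poles satisfy $\operatorname{Re}z\le0$, and for such $z$,

$$
1\le\frac{|P-z|}{|1-z|}\le P .
$$

Therefore $|D(P)|\le P^{n+2}|D(1)|$, so $P^{n+1}\ge1/(2\epsilon)$. This is the lower bound in Eq. (7).

### 2. Arbitrary filters

The lower bound in Eq. (8) is the case $C=C_1$, $Q=\epsilon^2+\epsilon C_2/2$ of the following lemma.

**Lemma.** *Let $C$ and $Q$ be analytic in $\operatorname{Re}p>0$, with $|C|\le E$ and $|Q|\le e^{-L}(1+E/2)$. Suppose that*

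$$
D=(p-1)^2+\tfrac12(p-1)C+Q
$$

*has no zero there. Then $E\ge(4/\pi)L-O(L^{1/3}\ln L)$ as $L\to\infty$, with an absolute implied constant.*

*Proof.* We may assume $E\le2L$. Regard all functions as functions of $\zeta=(p-1)/(p+1)$ in the unit disk, so that $p-1=2\zeta/(1-\zeta)$. The function

$$
f=(1-\zeta)^2D=4\zeta^2+\zeta(1-\zeta)C+(1-\zeta)^2Q
$$

has no zeros. It satisfies $|f|\le M:=8+4E$ and $|f(0)|\le Me^{-L}$. Harnack's inequality, applied to the nonnegative harmonic function $\ln(M/|f|)$, gives

$$
|f|\le Me^{-L\tanh\alpha}\qquad\text{on }|\zeta|=t:=e^{-2\alpha},
$$

for every $\alpha>0$. The term $(1-\zeta)^2Q$ obeys the same bound. Hence

$$
F:=C+\frac{4\zeta}{1-\zeta}=\frac{f-(1-\zeta)^2Q}{\zeta(1-\zeta)}
$$

satisfies

$$
\max_{|\zeta|=t}|F|\le\frac{2Me^{-L\tanh\alpha}}{t(1-t)}. \tag{A2}
$$

We now use the Toeplitz matrices of Carathéodory–Fejér interpolation [19]. For an analytic function $h=\sum h_j\zeta^j$, let $T(h)$ be the lower triangular matrix $(h_{i-j})_{0\le j\le i\le k}$. It is a compression of multiplication by $h$ on the Hardy space, so $\|T(h)\|\le\sup_{|\zeta|<1}|h|$. In particular, $\|T(C)\|\le E$. Applying the same bound to $F(t\zeta)$ and conjugating by $\operatorname{diag}(t^j)$ gives

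$$
\|T(F)\|\le t^{-k}\max_{|\zeta|=t}|F|. \tag{A3}
$$

The matrix $T(\zeta/(1-\zeta))$ contains the $k\times k$ matrix that forms partial sums. Put $\psi=\pi/(2k+1)$ and $x_j=\cos[(j-\frac12)\psi]$ for $1\le j\le k$. Then

$$
\sum_{i=1}^jx_i=\frac{\sin j\psi}{2\sin(\psi/2)}=\frac{x_{k+1-j}}{2\sin(\psi/2)}.
$$

The norm of this matrix is therefore at least $1/[2\sin(\psi/2)]\ge(2k+1)/\pi$. With Eqs. (A2) and (A3), the triangle inequality yields

$$
E\ge\frac{4(2k+1)}\pi-\frac{2M}{t(1-t)}\,e^{2k\alpha-L\tanh\alpha}.
$$

Choose $\alpha=L^{-1/3}$ and $k=\lfloor L/2-L^{1/3}\ln L\rfloor$. Since $\tanh\alpha\ge\alpha-\alpha^3/3$, the exponential is at most $e^{1/3}L^{-2}$. Its prefactor is $O(L^{4/3})$. The subtracted term thus tends to zero, and the lemma follows. ∎

## Appendix B: Construction of the filters

We prescribe the characteristic function and solve for the filter. Let $D_*$ be analytic and nonzero on $\operatorname{Re}p\ge0$, and real on the real axis. Suppose that $(D_*-p^2)/p$ is analytic at infinity. Set

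$$
C_1=2\,\frac{D_*(p)-(p-1)^2-D_*(1)}{p-1},\qquad C_2=2\,\frac{D_*(1)-\epsilon^2}\epsilon. \tag{B1}
$$

The singularity at $p=1$ is removable, and Eq. (A1) gives $D=D_*$. If

$$
|D_*(p)-(p-1)^2|\le B|p-1|\qquad\text{on the imaginary axis}, \tag{B2}
$$

then the maximum principle gives

$$
\|m\|\le2B+4|D_*(1)|/\epsilon+2. \tag{B3}
$$

### 1. Filters of order at most $n$

Take

$$
D_*=\frac{(p+1)^{n+2}}{(p+b)^n},\qquad b=2\epsilon^{-1/(n+1)}.
$$

Equation (B1) then defines a filter of order at most $n$. With $x=(p+1)/(p+b)$,

$$
D_*-(p-1)^2=4p+(p+1)^2(x^n-1).
$$

On the imaginary axis $|x|\le1$, so $|x^n-1|\le n|x-1|\le nb/|p+1|$. Thus Eq. (B2) holds with $B=4+nb$. Also $D_*(1)\le4\epsilon^{n/(n+1)}$. Equation (B3) gives

$$
\|m\|\le10+(4n+16)\epsilon^{-1/(n+1)},
$$

which implies the upper bound in Eq. (7).

### 2. Filters attaining the constant $4/\pi$

We use the extremal function associated with the Volterra integration operator in Sarason's interpolation theory [19]. All properties needed are verified here. Define

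$$
\Psi(w)=\frac{1-we^{-\pi w/2}}{w+e^{-\pi w/2}},\qquad
G(w)=1-w\Psi(w)=\frac{(1+w^2)e^{-\pi w/2}}{w+e^{-\pi w/2}}.
$$

The denominator has no zero with $\operatorname{Re}w>0$. Indeed, such a zero would have $|w|<1$, and then

$$
\operatorname{Re}w=-e^{-\pi\operatorname{Re}w/2}\cos(\pi\operatorname{Im}w/2)<0 .
$$

Hence $G$ is analytic and nonzero for $\operatorname{Re}w>0$.

On the imaginary axis, the numerator and denominator of $\Psi$ have equal moduli, so any singularities there are removable. For $\operatorname{Re}w\ge0$ and $|w|>1$, we have $|\Psi|\le(|w|+1)/(|w|-1)$. The maximum principle therefore gives $|\Psi|\le1$ in the right half-plane.

For large $L$, take $b=(2/\pi)(L+\ln L)$, $\eta=1/L$, and

$$
D_*(p)=(p+\eta)^2\,G\!\left(\frac b{p+\eta}\right)=(p+\eta)^2-b(p+\eta)\,\Psi\!\left(\frac b{p+\eta}\right). \tag{B4}
$$

This function has the properties required before Eq. (B1). On the imaginary axis,

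$$
|(p+\eta)^2-(p-1)^2|\le4|p-1|,\qquad |p+\eta|\le|p-1| .
$$

Thus Eq. (B2) holds with $B=b+4$.

For real $w\ge1$, we have $0<G(w)\le2we^{-\pi w/2}$. Since $b/(1+\eta)=b-O(1)$, it follows that $D_*(1)=O(be^{-\pi b/2})=O(\epsilon)$. Equation (B3) now gives

$$
\|m\|\le\frac4\pi(L+\ln L)+O(1).
$$

It remains to realize $m$ by a finite measure. The function $C_1$ is analytic in the half-plane and continuous on its closure, including infinity. It is therefore a uniform limit of real polynomials in $(p-1)/(p+1)$, each of which is a stable filter of finite order. Because $|D_*|/|p+1|^2$ has a positive lower bound on the closed half-plane, every sufficiently close approximation is stabilizing. This completes the proof of Eq. (8). ∎

## Appendix C: Threshold under the instantaneous bound

We compare all inputs with an extremal one over half a turn, as in the stability theory of planar switched systems [20]. Put $u=2vR$ and $a=E/2$, so that $|v|\le a$. Equation (2) gives

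$$
\dot R/R=\Lambda-v\cos\Theta+O(R^2),\qquad \dot\Theta=\Omega+v\sin\Theta+O(R^2).
$$

In particular, a nonzero solution never reaches the origin in finite time.

For a continuous $\pi$-periodic function $q$ of mean zero, let $V=\ln R-\int_0^\Theta q$. Then $V-\ln R$ is bounded, and

$$
\dot V=\Lambda-v\cos\Theta-q(\Theta)(\Omega+v\sin\Theta)+O(R^2). \tag{C1}
$$

If $\dot V$ has a positive lower bound for small $R$ and all $|v|\le a$, no nonzero solution can remain in a certain disk $R\le R_0$. If it has a negative upper bound for small $R$ under a given law, that law is locally exponentially stabilizing.

By the symmetry $(\Theta,v)\mapsto(\Theta+\pi,-v)$, it suffices to work on $J=[-\vartheta,\pi-\vartheta]$.

### 1. Sign of $\Delta$

Let $a<|\sigma|$. On $J$ we have $\sin\Theta\ge-\sin\vartheta$, so $\Omega+a\sin\Theta>0$. Define

$$
q_a=\frac{\Lambda-a\cos\Theta}{\Omega+a\sin\Theta},\qquad
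c_a=\cos\Theta+q_a\sin\Theta=\frac{|\sigma|\sin(\Theta+\vartheta)}{\Omega+a\sin\Theta}.
$$

The function $q_a$ equals $\cot\vartheta$ at both ends of $J$, so its periodic extension is continuous. The function $c_a$ is positive inside $J$.

Since $\partial_aq_a=-c_a/(\Omega+a\sin\Theta)$, the integral $\Delta(a)=\int_Jq_a$ decreases strictly from $\Delta(0)=\pi\Lambda/\Omega$. By monotone convergence,

$$
\lim_{a\uparrow|\sigma|}\Delta(a)=\int_J\tan\frac{\Theta-\vartheta}2\,d\Theta=2\ln\frac\Lambda\Omega.
$$

Thus $\Delta$ has exactly one zero if $\Lambda<\Omega$, and is positive on all of $[0,|\sigma|)$ if $\Lambda\ge\Omega$.

Take $q=q_a-\xi$, where $\xi$ is continuous and $\pi$-periodic with $\int_J\xi=\Delta(a)$. Equation (C1) becomes

$$
\dot V=(a-v)c_a+\xi\,(\Omega+v\sin\Theta)+O(R^2). \tag{C2}
$$

### 2. Lower bound

Suppose that $0<a<|\sigma|$ and $\Delta(a)>0$. The set $S=\{\Theta\in J:a\sin\Theta\ge\Omega\}$ is compact, possibly empty, and contains neither endpoint of $J$. We can therefore choose $\xi>0$ with the required integral and with $\xi\le c_a$ on $S$.

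The leading part of Eq. (C2) is affine in $v$, so we check $v=\pm a$. At $v=a$ it is positive. At $v=-a$ it equals

$$
2ac_a+\xi(\Omega-a\sin\Theta).
$$

This is positive outside $S$ and at least $ac_a>0$ on $S$. By compactness, the leading part has a positive lower bound on $J\times[-a,a]$. This proves the lower bound in Result 2.

### 3. Upper bound

The law (11) is $v=a\tanh[\kappa\sin(\Theta+\vartheta)]$.

First suppose that $a<|\sigma|$ and $\Delta(a)<0$. Take $\xi=\Delta(a)/\pi$. We cannot use Eq. (C2) with this choice until we know that $\Omega+v\sin\Theta$ stays positive. On $J$ we have $0\le v\le a$, so indeed $\Omega+v\sin\Theta\ge\Omega-a\sin\vartheta>0$. Also $(a-v)c_a\to0$ uniformly as $\kappa\to\infty$, because $x(1-\tanh\kappa x)\to0$ uniformly on $[0,1]$. Hence Eq. (C2) has a negative upper bound for large $\kappa$ and small $R$.

Next suppose that $a>|\sigma|$. Put

$$
H=\Omega+v\sin\Theta,\qquad W=\Lambda-v\cos\Theta,
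$$

which are continuous and $\pi$-periodic. We have $H(0)>0$. For large $\kappa$, $H$ is negative at a point slightly to the right of $-\vartheta$, because $a\sin\vartheta>\Omega$.

Every zero of $H$ in $J$ lies in $(-\vartheta,0)$. At such a zero,

$$
W=\Lambda+\Omega\cot\Theta=\frac{|\sigma|\sin(\Theta+\vartheta)}{\sin\Theta}<0.
$$

By compactness, $W-AH^2<0$ everywhere for some $A>0$.

Set $q=A_+H$ where $H\ge0$ and $q=A_-H$ where $H\le0$. Since $H$ takes both signs, constants $A_\pm\ge A$ can be chosen so that $q$ has mean zero. The leading part of Eq. (C1) is then $W-qH\le W-AH^2<0$. This completes the proof of Result 2. ∎

## Appendix D: Steering every state to the origin

We construct a curve along which the state can slide to the origin. Let $a=E/2>|\sigma|$, and define

$$
d_0(s)=\sin\chi+\chi_\ell\cos\chi=\frac{\nu+\nu_\ell}\rho-\frac{\nu\rho_\ell}{\rho^2}.
$$

Using $ds/d\ell=2s(1-s)/(1+s)$, we find

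$$
\nu+\nu_\ell=\frac{\Omega'}2+\frac{(1-s)^3}{2(1+s)^3}>0.
$$

On $[0,s_0]$ we also have $\rho_\ell\le0$ and $\rho\le|\sigma|$. There is therefore $s_1\in(s_0,1)$ such that $d_0>0$ and $\rho<a$ on $[0,s_1]$.

For $\eta>0$, consider the curve $\Gamma$ given by $\Theta=\eta-\chi(s)$, $0<s\le s_1$. On it, apply

$$
v=\frac{\rho\,d_0}{d},\qquad d=\chi_\ell\cos\Theta-\sin\Theta. \tag{D1}
$$

As $\eta\to0$, $d\to d_0$ uniformly. We fix $\eta$ so small that $d$ has a positive lower bound and $0<v<a$ on $\Gamma$. Equation (14) gives

$$
(\Theta+\chi)'=\rho d_0-vd=0,\qquad \ell'=-\frac{\rho\sin\eta}{d}.
$$

Thus the state remains on $\Gamma$, and $R$ decreases exponentially to zero.

The switched law keeps $u=0$ until the state meets $\Gamma$, and then applies Eq. (D1). Without input, every nonzero solution has $s\to s_0<s_1$ and $\Theta\to\infty$, so it meets $\Gamma$ in finite time. For small initial amplitudes this time is uniformly bounded, so $R$ grows by at most a fixed factor before the switch. This proves both attraction and stability. ∎

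## Appendix E: General frequency distributions

We have $\operatorname{Re}\hat\varphi>0$ on the closed right half-plane. This follows from $\hat\varphi(p)=\int g(\omega)(p-i\omega)^{-1}d\omega$ in the interior, and from $\operatorname{Re}\hat\varphi(i\omega)=\pi g(\omega)$ on the boundary. Two integrations by parts and the Riemann–Lebesgue lemma give

$$
\hat\varphi(p)=\frac1p+\frac{\dot\varphi(0^+)}{p^2}+o(|p|^{-2}).
$$

Write $1/\hat\varphi-p=h_1-ih_2$, with $h_1$ and $h_2$ real on the real axis. These functions are bounded and continuous on the closed half-plane, including infinity, and $h_2(\infty)=1$.

Measure $p$, $A_j$, and $C_j$ in units of $K/2$, and put $\epsilon=2/K=e^{-L}$. Then

$$
A_1=p-1+\epsilon h_1(p/\epsilon),\qquad A_2=\epsilon h_2(p/\epsilon).
$$

*Lower bound.* Equation (17) has the form treated in the lemma of Appendix A, with

$$
C=C_1+4\epsilon h_1,\qquad Q=\epsilon^2(h_1^2+h_2^2)+\frac\epsilon2(h_1C_1+h_2C_2).
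$$

The lemma applies with $E=\|m\|+1$ and with $L$ reduced by a constant depending on $g$. Hence $\|m\|\ge(4/\pi-o(1))L$.

*Upper bound.* By Rouché's theorem, for small $\epsilon$ the function $A_1$ has exactly one zero $p_0$ in the half-plane. This zero is simple and real, with $p_0=1+O(\epsilon)$ and $A_2(p_0)=\epsilon(1+o(1))$. Take $D_*$ from Eq. (B4), and set

$$
C_2=2\,\frac{D_*(p_0)-A_2(p_0)^2}{A_2(p_0)},\qquad
C_1=2\,\frac{D_*-A_1^2-A_2^2-A_2C_2/2}{A_1}.
$$

The singularity at $p_0$ is removable, and $D=D_*$.

As in Appendix B, $D_*(p_0)=O(\epsilon)$, so $C_2=O(1)$. On the imaginary axis, $A_1=(p-1)(1+O(\epsilon))$. Equation (B2) therefore gives

$$
\|m\|\le2b+O(1)=(4/\pi+o(1))L .
$$

The function $C_1$ is continuous on the closed half-plane, including infinity, so the approximation at the end of Appendix B yields a stabilizing filter. Restoring the unit $K/2$ gives Eq. (18). ∎
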